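# Estimating the realised gain of constrained polynomial spline smoothing of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

The constrained polynomial spline estimator smooths the empirical distribution function by monotone least squares. We ask whether the data reveal how much this changed the averaged squared error on the sample at hand. With $n$ observations, degree $p$ and $N$ quantile knot intervals, where $N\to\infty$ and $n/N\to\infty$, the change is estimated by the mean squared residual minus $2c_p/(nN)$, for an explicit constant $c_p$. For linear splines, the error of this estimate is negligible relative to the mean squared residual, uniformly over all continuous distributions. For every $p\ge2$ the same holds if $N/n^{1/4}\to\infty$. It can fail if $N=o(n^{1/4})$, but remains valid under an observable flatness condition. For every continuous distribution, a resulting selection rule is no worse than the empirical distribution function with probability $1-O(1/n)$. For smooth non-polynomial distributions with positive density on a compact interval, minimising the estimate asymptotically captures the whole gain of the best candidate knot number, while the Akaike criterion captures a vanishing fraction.

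**Keywords:** empirical process; knot selection; loss estimation; monotone spline; oracle inequality

**AMS Subject Classification:** 62G05; 62G20; 62G30

## 1. Introduction

Smoothing can improve on the empirical cumulative distribution function (ECDF) $F_n$ of an independent sample $X_1,\ldots,X_n$ from a continuous distribution function $F$. The improvement is usually of second order, and so is much smaller than the random variation of the loss. An improvement on average therefore says little about a given sample.

Most of the literature concerns the average. Azzalini (1981) and Reiss (1981) quantified it for kernel estimators, and Cheng and Peng (2002) for local linear smoothing of the ECDF. Chacón, Monfort and Tenreiro (2014) analysed the optimal bandwidth under weak conditions. Data-driven smoothing was studied by Altman and Léger (1995), Bowman, Hall and Prvan (1998) and, with second-order optimality over smoothness classes, Golubev and Levit (1996). Shirahata and Chu (1992) observed that the superiority of kernel estimators need not carry over to the realised error. Indeed, at the usual bandwidth the product of the bias and $F_n-F$ has order $n^{-7/6}$, which exceeds the mean gain of order $n^{-4/3}$.

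Xue and Wang (2009) introduced the constrained polynomial spline (CPS) estimator, which regresses $F_n(X_i)$ on $X_i$ with knots at sample quantiles. They assessed it by the averaged squared error (ASE) at the observations and chose the knot number by the Akaike information criterion (AIC). In this paper we ask whether one can tell from the data, knowing only that $F$ is continuous, how the ASE of this fit compares with that of the ECDF. We show that the residuals answer the question, and that for $p\ge2$ the answer becomes free of assumptions at about $n^{1/4}$ knots. We know of no earlier estimate of the realised gain of a smooth distribution estimator that is valid over all continuous $F$.

The form of the estimate is that of Mallows (1973) and Stein (1981). Li (1987) and Beran and Dümbgen (1998) showed that such criteria track the realised loss of linear smoothers under independent errors. Here the fit is nonlinear and the errors are strongly dependent. The design and the knots are also functions of those errors, through an arbitrary quantile function. The threshold $n^{1/4}$ comes from the randomness of the knots.

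Section 2 defines the estimator and the criterion. Section 3 states the results, and Section 4 gives two analytic examples. All proofs are in the appendices.

## 2. Spline estimation

Fix $p\ge1$, and let $X_{(1)}<\cdots<X_{(n)}$ be the order statistics. For $2\le N\le n/2$, put $i_0=1$, $i_j=\lfloor jn/N\rfloor$ for $1\le j\le N$, and $s_j=X_{(i_j)}$. Since no support is assumed known, the boundary knots are the sample extremes. Set $i_j=i_0$ for $j<0$ and $i_j=i_N$ for $j>N$.

Let $B_1,\ldots,B_{N+p}$ be the normalised B-splines of degree $p$, with $B_l$ supported on $[s_{l-p-1},s_l]$. Write $\|g\|_n^2=n^{-1}\sum_i g^2(X_i)$. The CPS estimator $\hat F_N$ is any minimiser of $\|F_n-g\|_n$ over
$$\mathcal C_N=\Big\{\sum_l\beta_lB_l:\ \beta_1\le\cdots\le\beta_{N+p}\Big\}.$$
With $\mathrm{ASE}(g)=\|g-F\|_n^2$, the quantity of interest is the unobservable
$$D_N=\mathrm{ASE}(\hat F_N)-\mathrm{ASE}(F_n).$$
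We estimate it from the mean squared residual $\mathrm{MSR}_N=\|F_n-\hat F_N\|_n^2$ by
$$\hat D_N=\mathrm{MSR}_N-\frac{2c_p}{nN},\tag{1}$$
where
$$c_p=\frac1{2\pi}\int_0^{2\pi}\Big\{\sigma_2(\omega)-\frac{\sigma_{2p+4}(\omega)}{\sigma_{2p+2}(\omega)}\Big\}d\omega,\qquad \sigma_q(\omega)=\sum_{m\in\mathbb Z}(\omega+2\pi m)^{-q}.\tag{2}$$
The ratio in (2) is a weighted mean of the terms of $\sigma_2$, and it increases strictly with $p$ by the Cauchy–Schwarz inequality. Hence $c_1>c_2>\cdots>0$. One has $c_1=(3+2\sqrt3)/60\approx0.108$, $c_2\approx0.104$ and $c_3\approx0.103$.

We also use the observable flatness index $\bar\varphi_N=(N-1)^{-1}\sum_{j=1}^{N-1}\varphi_j$, where
$$\varphi_j=\max_{i_{j-1}\le i\le i_{j+1}}\Big|\frac{X_{(i)}-s_{j-1}}{s_{j+1}-s_{j-1}}-\frac{i-i_{j-1}}{i_{j+1}-i_{j-1}}\Big|.$$

### 2.1. Knot number selection

Let $\mathcal N_n$ consist of the $N$ with $\log^2n\le N\le n/\log n$. For $p\ge2$, retain only those with $N\ge n^{1/4}\log n$ or $\bar\varphi_N\le1/\log n$. Over this set, let $\hat N$ minimise $\hat D_N$, and let $N_{\rm AIC}$ minimise $\log\mathrm{MSR}_N+2(N+p)/n$.

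A cautious version of the first rule uses a margin $\delta\in(0,c_p)$. Minimise $\hat D_N+\delta/(nN)$ over $\mathcal N_n$. If the minimum is negative, let $F^*_\delta$ be the corresponding fit. Otherwise, or if $\mathcal N_n$ is empty, let $F^*_\delta$ interpolate $F_n$ linearly at the observations.

## 3. Asymptotic properties

We use the following assumptions. The second is needed only in Theorem 3.4.

(C1) $F$ is continuous.

(C2) $F$ has support $[0,1]$. On this interval it has $p+1$ continuous derivatives, satisfies $F'>0$, and is not a polynomial of degree at most $p$.

Let $\mathcal E_N(\varepsilon)$ be the event that
$$|\hat D_N-D_N|\le\varepsilon\,\mathrm{MSR}_N\qquad\text{and}\qquad\mathrm{MSR}_N\ge\frac{c_p-\varepsilon}{nN}.$$

**Theorem 3.1** For every $\varepsilon>0$ there is $K=K(p,\varepsilon)$ such that the following hold under (C1) whenever $n\ge KN$.

(i) If $p=1$, then $P\{\mathcal E_N(\varepsilon)^c\}\le K(n^{-2}+e^{-N/K})$.

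(ii) If $p\ge2$, then $P\{\mathcal E_N(\varepsilon)^c\}\le K[n^{-2}+\exp\{-(N^4/n)^{1/3}/K\}]$.

(iii) If $p\ge2$, then $P\{\mathcal E_N(\varepsilon)^c,\ \bar\varphi_N\le1/K\}\le K(n^{-2}+e^{-N/K})$.

When $\hat D_N$ reports a gain, $\mathrm{MSR}_N<2c_p/(nN)$. The difference of the two losses is then known to within a small multiple of $1/(nN)$, although the loss of the ECDF fluctuates on the scale $1/n$. The next result shows that the exponent $1/4$ implicit in (ii) is sharp.

**Theorem 3.2** Let $p\ge2$ and $0<\varepsilon<2(1-c_p/c_1)$. Along any sequence with $N\to\infty$, $N=o(n^{1/4})$ and $N$ dividing $n$, there are absolutely continuous distributions, depending on $n$, for which
$$P(\hat D_N-D_N>\varepsilon\,\mathrm{MSR}_N)\to1.$$

**Theorem 3.3** There is $K=K(p,\delta)$ such that, under (C1), with probability at least $1-K/n$,
$$\mathrm{ASE}(F^*_\delta)\le\min\Big[\mathrm{ASE}(F_n),\ \min_{N\in\mathcal N_n}\Big\{\mathrm{ASE}(\hat F_N)+\frac{2\delta}{nN}\Big\}\Big].$$

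**Theorem 3.4** Assume (C2), and let $D_{\min}=\min_{N\in\mathcal N_n}D_N$. With probability tending to one, $-n^{(2p+2)/(2p+1)}D_{\min}$ lies between two positive constants. Moreover,
$$D_{\hat N}/D_{\min}\to_p1,\qquad D_{N_{\rm AIC}}/D_{\min}\to_p0.$$

These results concern the error at the observations, not the integrated error. The proofs do not give usable numerical values of $K$.

## 4. Examples

### 4.1. The uniform distribution

Let $N\to\infty$ and $n/N\to\infty$. Here $F\in\mathcal C_N$ and $\bar\varphi_N\to_p0$. Theorem 3.1 and inequality (A2) below give
$$nN\,\mathrm{MSR}_N\to_pc_p,\qquad nND_N\to_p-c_p.$$
The residual consists of noise that the fit has removed. AIC treats it as lack of fit, and so favours too many knots.

### 4.2. A distribution that pins the knots

Choose $d$ with $\sqrt n\,d\to\infty$ and $nN^2d^3\to0$. This is possible exactly when $N=o(n^{1/4})$. Let $y(u)=j$ for $|u-j/N|\le d$, let $y(u)=Nu$ at distance at least $2d$ from all the points $j/N$, and interpolate linearly. For $U$ uniform on $[0,1]$, $Y=y(U)$ and large $\rho$, put
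$$X=\rho^{j-1}+(\rho^j-\rho^{j-1})\{1-(j-Y)^{1/p}\}+U/\rho,\qquad j-1\le Y\le j.\tag{3}$$
The clusters at the points $\rho^j$ are heavy enough to capture the knots, but too light to show in the residuals. On these knots a spline of degree $p$ acts like a linear spline in $Y$. This is the example behind Theorem 3.2.

## References

Altman, N., and Léger, C. (1995), 'Bandwidth Selection for Kernel Distribution Function Estimation', *Journal of Statistical Planning and Inference*, 46, 195–214.

Azzalini, A. (1981), 'A Note on the Estimation of a Distribution Function and Quantiles by a Kernel Method', *Biometrika*, 68, 326–328.

Beran, R., and Dümbgen, L. (1998), 'Modulation of Estimators and Confidence Sets', *Annals of Statistics*, 26, 1826–1856.

Bowman, A., Hall, P., and Prvan, T. (1998), 'Bandwidth Selection for the Smoothing of Distribution Functions', *Biometrika*, 85, 799–808.

Caffarelli, L.A. (1998), 'The Obstacle Problem Revisited', *Journal of Fourier Analysis and Applications*, 4, 383–402.

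Chacón, J.E., Monfort, P., and Tenreiro, C. (2014), 'Fourier Methods for Smooth Distribution Function Estimation', *Statistics & Probability Letters*, 84, 223–230.

Cheng, M.Y., and Peng, L. (2002), 'Regression Modeling for Nonparametric Estimation of Distribution and Quantile Functions', *Statistica Sinica*, 12, 1043–1060.

Curry, H.B., and Schoenberg, I.J. (1966), 'On Pólya Frequency Functions IV', *Journal d'Analyse Mathématique*, 17, 71–107.

de Boor, C. (2001), *A Practical Guide to Splines*, New York: Springer.

Golubev, G.K., and Levit, B.Y. (1996), 'Distribution Function Estimation: Adaptive Smoothing', *Mathematical Methods of Statistics*, 5, 383–403.

Li, K.-C. (1987), 'Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set', *Annals of Statistics*, 15, 958–975.

Mallows, C.L. (1973), 'Some Comments on $C_p$', *Technometrics*, 15, 661–675.

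Reiss, R.-D. (1981), 'Nonparametric Estimation of Smooth Distribution Functions', *Scandinavian Journal of Statistics*, 8, 116–119.

Shirahata, S., and Chu, I.-S. (1992), 'Integrated Squared Error of Kernel-Type Estimator of Distribution Function', *Annals of the Institute of Statistical Mathematics*, 44, 579–591.

Stein, C.M. (1981), 'Estimation of the Mean of a Multivariate Normal Distribution', *Annals of Statistics*, 9, 1135–1151.

van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Xue, L., and Wang, J. (2009), 'Distribution Function Estimation by Constrained Polynomial Spline Regression', *Journal of Nonparametric Statistics*, published online 30 November 2009.

## Appendix 1. Notation and auxiliary lemmas

Put $k=n/N$. The constants $c,C>0$ depend only on $p$, except in Appendix 5. *Block* $j$ consists of the indices $\lfloor(j-1)k\rfloor<i\le\lfloor jk\rfloor$. We identify a function with its vector of values at the order statistics, and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm. A subscript restricts the sum.

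Let $r_i=i$, $\xi=r-nF$ and $e=r-n\hat F_N$. Then
$$n^3\,\mathrm{MSR}_N=|e|^2,\qquad n^3(\hat D_N-D_N)=2(\langle e,\xi\rangle-c_pnk).\tag{A1}$$
Since $\langle e,g-\hat F_N\rangle\le0$ for $g\in\mathcal C_N$, we also have
$$D_N\le-\mathrm{MSR}_N+2(b_N\,\mathrm{MSR}_N)^{1/2},\qquad b_N=\min_{g\in\mathcal C_N}\|g-F\|_n^2.\tag{A2}$$

Let $\omega_j$ be the oscillation of $\xi_i$ over $i_{j-1}\le i\le i_j$. Put $I_l=\sum_{l'\ge l}B_{l'}$. For $l\ge2$, this is the distribution function of a convex combination of $s_{l-p-1},\ldots,s_{l-1}$ with weights uniform on the simplex (Curry and Schoenberg 1966).

We use standard B-spline properties from de Boor (2001). We also use *Markov's polynomial inequality* in the following form: a polynomial of degree at most $p$ with oscillation at most 1 on an interval of length $h$ has $a$th derivative $O(h^{-a})$, $a\ge1$, within distance $O(h)$ of that interval.

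**Lemma A.1** (a) Let $2\le j\le N-1$, $M\ge1$ and $k>8M$. If the sum of $e_i^2$ over blocks $j-1,j,j+1$ is at most $Mk^2$, then $|e_i|\le2M^{1/3}k^{2/3}$ for $i_{j-1}\le i\le i_j$.

(b) There is a spline $g$ with $\langle e,g\rangle=0$ such that $\zeta=\xi-g$ satisfies $|\zeta_i|\le\sum_{|j'-j|\le C}\omega_{j'}$ on each block $j$.

*Proof* (a) Monotonicity gives $e_{i+1}-e_i\le1$. If $|e_i|=H$, at least $\min(H,k)/2$ consecutive residuals on one side of $i$ have modulus at least $H/2$. Thus $H^2\min(H,k)\le8Mk^2$, which gives the claim.

(b) We first bound the runs of active constraints, using a semiconvexity argument familiar from the obstacle problem (Caffarelli 1998). Write $\hat F_N=\beta_1+\sum_{l\ge2}a_lI_l$ with $a_l\ge0$. Optimality gives $\langle e,1\rangle=0$ and $\langle e,I_l\rangle\le0$, with equality if $a_l>0$.

Let $R(i)=\sum_{i'\ge i}e_{i'}$, so that $R(1)=R(n+1)=0$. By summation by parts, $\langle e,I_l\rangle$ is a weighted mean of $R$ over the window $i_{l-p-1}<i\le i_{l-1}$. Consecutive points with $R\le0$ are therefore at most $d=(p+2)(k+1)$ apart. The second differences of $R$ are at least $-1$, so $R\le d^2/8$ everywhere.

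If $a_l>0$, its window contains a point $t$ with $R(t)\ge0$. Take $t'\in[t-d,t)$ with $R(t')\le0$. Convexity of $R(i)+(i-t)(i-t')/2$ gives $R\ge-d^2$ on $[t,t+d]$. The same holds on $[t-d,t]$ by symmetry.

Let $l_0<l_1$ be consecutive elements of $\{1,N+p+1\}\cup\{l:a_l>0\}$, with $l_1-l_0>p$. The fit is constant on $[s_{l_0-1},s_{l_1-p-1}]$. Between $i_{l_0-1}$ and $i_{l_1-p-1}+1$, $R$ is thus a parabola with second difference $-1$. It is at least $-d^2$ at both ends and at most $d^2/8$ throughout. This range therefore has length at most $3d+1$, and $l_1-l_0\le C$.

With $I_{N+p+1}=0$, the functions $I_{l_0}-I_{l_1}$ for all consecutive pairs form a nonnegative partition of unity. Each is orthogonal to $e$ and is supported on at most $C$ knot intervals. Multiply each by the value of $\xi$ at a knot in its support, and sum to obtain $g$. ∎

**Lemma A.2** For $\theta>0$ there are $H$ and $K$ such that, if $k\ge K$, then outside an event of probability at most $K(n^{-2}+e^{-N/K})$,
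$$\sum_{j\in\mathcal J}\omega_j^2\le Hk\,\#\mathcal J+\theta n\qquad\text{for every set }\mathcal J\text{ of blocks}.$$

*Proof* Write $F(X_{(i)})=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of standard exponential variables. The oscillations $\omega_j^\circ$ of $i-\Gamma_i$ over $[i_{j-1},i_j]$ are independent. Bernstein's maximal inequality gives $P(\omega_j^\circ>t)\le Ce^{-c\min(t^2/k,t)}$. Except with probability $Ce^{-cN}$, we have $|n/\Gamma_{n+1}-1|\le k^{-1/2}$, and then $\omega_j\le2\omega_j^\circ+2\sqrt k$.

Now $(\omega_j^\circ)^2\le kY_j+Z_j$, where $Y_j=\min(\omega_j^\circ,k)^2/k$ and $Z_j=(\omega_j^\circ)^21(\omega_j^\circ>k)$. Put $\theta'=\theta/16$. The $Y_j$ have uniformly exponential tails, so $Ee^{c(Y_j-H')_+}\le e^{c\theta'/2}$ for large $H'$. Hence $\sum_j(Y_j-H')_+\le\theta'N$ except with probability $e^{-c\theta'N/2}$. The $Z_j$ have bounded fourth moments. For large $k$, it follows that $P(\sum_jZ_j>\theta'n)\le CN^2/(\theta'n)^4$. Combining these bounds proves the lemma. ∎

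For an integer $L$, let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2[0,L]$. Let $V$ be the splines of degree $p$ with integer knots, and let $Q$ project onto $V^\perp$. Let $W$ be a Brownian bridge with covariance $\min(s,t)-st/L$.

**Lemma A.3** (a) $\operatorname{var}\{(h,QW)\}\le C\|h\|^2$ for every $h$.

(b) $\|QW\|^2/L\to_pc_p$ as $L\to\infty$.

(c) Let $R$ be piecewise polynomial of degree at most $p$, with integer break points. Let $J=(J_1,\ldots,J_{L-1})$ list the jumps of its derivatives of orders $0,\ldots,p-1$. Then $\|QR\|\le C|J|$. If each $J_j$ is a measurable function of $W(j)$, then $|(R,QW)|\le|J|Z$ for a random variable $Z$ with $EZ^2\le C\sqrt L$.

*Proof* (a) Approximate $f$ by the spline whose coefficients are values of $f$ in the supports of the B-splines. This gives $\|Qf\|\le C\|f'\|$. The variance in question is the supremum of $(h,Qf)^2$ over $f(0)=f(L)=0$, $\|f'\|\le1$.

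(b) The same argument applies to the periodic splines, which have codimension $p$ in $V$. Replacing $V$ by them therefore changes $E\|QW\|^2$ by at most $C$. They have an orthogonal basis consisting of 1 and the functions
$$\sum_m(\omega+2\pi m)^{-p-1}e^{\mathrm i(\omega+2\pi m)t},\qquad\omega=2\pi q/L,\quad0<q<L.$$
The Fourier coefficients of $W$ at nonzero frequencies $\lambda$ are uncorrelated, with variances $\lambda^{-2}$. Up to $O(1/L)$, $E\|QW\|^2/L$ is thus a Riemann sum for (2), whose integrand is bounded and continuous. By (a) and normality, $\operatorname{var}\|QW\|^2\le CE\|QW\|^2=O(L)$.

(c) For $a<p$, expand $(t-j)^a$ in B-splines, and subtract from $(t-j)_+^a$ the terms supported in $[j,\infty)$. The result is bounded and supported in $[j,j+p]$. Modulo $V$, the function $R$ is a combination of these functions, so $\|QR\|\le C|J|$.

Split the indices $j$ into residue classes modulo $q=\lceil\sqrt L\rceil$. Let $R_\nu$ carry only the jumps $J^\nu$ of class $\nu$. The conditional mean $W_\nu$ of $W$ given its values on that class is piecewise linear. Its expected sum of squared slopes is at most $L/q^2+2\le3$, so $E\|QW_\nu\|^2\le C$ by the first claim.

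Given the same values, $(QR_\nu,W-W_\nu)$ is centred normal. Conditioning reduces a Gaussian covariance, so by (a) its variance is at most $C|J^\nu|^2$. Hence $|(R_\nu,QW)|\le|J^\nu|Z_\nu$ with $EZ_\nu^2\le C$. Take $Z^2=\sum_\nu Z_\nu^2$. ∎

A *segment* $\Lambda$ is a union of blocks $a+1,\ldots,a+L$, with $1\le a\le N-L-1$. It has $m=Lk+O(1)$ indices. For $i\in\Lambda$, define
$$G(x)=L\frac{F(x)-F(s_a)}{F(s_{a+L})-F(s_a)},\quad u_i=G(X_{(i)}),\quad t_i=\frac{i-i_a}k,\quad z_i=i-i_a-\frac{mu_i}L.$$
Given the end knots, the first $m-1$ of the $u_i$ are uniform order statistics on $[0,L]$.

For $p\ge2$, let $y$ be the affine map of $[s_a,s_{a+L}]$ onto $[0,L]$. For $p=1$, let $y$ be the piecewise affine map with $y(s_{a+j})=j$. In either case, splines in $x$ are splines in $y$. Call $\Lambda$ *$\eta$-flat* if $|y(X_{(i)})-t_i|\le\eta$ on $\Lambda$. Let $Q_\Lambda$ project $\mathbb R^\Lambda$ onto the orthogonal complement of the splines.

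**Lemma A.4** Fix $M\ge1$ and $\gamma\in(0,1)$. For every sufficiently large $L$, there are $\eta>0$ and $k_0$, not depending on $F$, with the following property. If $k\ge k_0$, then given the end knots, the probability is at most $\gamma$ that $\Lambda$ is $\eta$-flat, has $|Q_\Lambda r|^2\le MLk^2$, and violates
$$\big|\langle Q_\Lambda r,z\rangle-c_pLk^2\big|\le\gamma Lk^2,\qquad\big||Q_\Lambda z|^2-c_pLk^2\big|\le\gamma Lk^2.\tag{A3}$$

*Proof* Fix $L$. Consider any sequence of conditional laws with $k\to\infty$ and $\eta\to0$. It suffices to bound the upper limit of the probability by a quantity that depends only on $p,M,\gamma,L$ and vanishes as $L\to\infty$. Write $(\cdot,\cdot)_k=k^{-1}\langle\cdot,\cdot\rangle_\Lambda$, $w=z/\sqrt k$ and $v=mG/(L\sqrt k)$. Then $r/\sqrt k=v+w+\text{const}$.

*Step 1: coupling.* The values of $w$ at the interior knots form a standardised Dirichlet vector. By Stirling's formula and Scheffé's lemma, it converges in total variation to $(W(j))_{0<j<L}$. The normalised order statistics within the blocks are independent of this vector, and their quantile processes converge to independent bridges. We may therefore couple so that $\max_i|w_i-W(t_i)|\to_p0$ and, with probability tending to one, $w_{i_{a+j}}=W(j)$ for all $j$.

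On the flat event, the B-splines in $y$ and their Gram matrix converge to those of $V$. Hence $\max_i|(Q_\Lambda w)_i-(QW)(t_i)|\to_p0$. By Lemma A.3(b), we may restrict attention to the event $\mathcal A$ on which $\Lambda$ is flat, $|Q_\Lambda r|^2\le MLk^2$ and $\big|\|Q_\Lambda w\|_k^2-c_pL\big|\le\gamma L/2$. We may suppose that $P(\mathcal A)$ stays away from zero. All estimates below are on $\mathcal A$. It remains to show that $|(v,Q_\Lambda w)_k|>\gamma L/2$ is unlikely.

*Step 2: deterministic polynomials.* The least squares spline $S=v-Q_\Lambda v$ has $\|v-S\|_k^2\le CML$. For polynomials $P$ in $x$ of degree at most $p$, put
$$\ell_j(P)=\int_{j-1}^j\min\{(v-P)^2(G^{-1}(u)),\,k^{1/4}\}\,du.$$
Choose a nonrandom $P_j$ within $1/k$ of the infimum. Let $\hat\ell_j(P)$ be $k^{-1}$ times the corresponding sum over block $a+j$.

The integrands form a Vapnik–Chervonenkis subgraph class whose index depends only on $p$. The expected uniform deviation of their sample means is therefore $O(k^{1/4}k^{-1/2})$ (van der Vaart and Wellner 1996, Section 2.6 and Theorem 2.14.1). Block $a+j$ differs from $\{i:j-1<u_i\le j\}$ in $O_p(\sqrt k)$ indices. Thus $\sup_P|\hat\ell_j(P)-\ell_j(P)|\to_p0$. Comparison with the pieces of $S$ now gives
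$$\sum_j\ell_j(P_j)\le CML,\qquad\sum_j\hat\ell_j(P_j)\le CML+o_p(1).$$

Let $P$ equal $P_j$ on the $j$th knot interval, and let $R=S-P$, with pieces $R_j$. Then $k^{-1}\sum_i\min\{R^2(X_{(i)}),k^{1/4}\}\le CML+o_p(1)$. By flatness and Markov's polynomial inequality, $|R_j|\ge c\sup|R_j|$ at $ck$ observations of its block. Since $k^{1/4}\to\infty$,
$$\sum_j\sup|R_j|^2\le CML+o_p(1).\tag{A4}$$

*Step 3: the cross term.* We have $(v,Q_\Lambda w)_k=(v-P,Q_\Lambda w)_k-(R,Q_\Lambda w)_k$. On $(j-1,j]$, let $h$ be $(v-P_j)\circ G^{-1}$ truncated at $\pm k^{1/8}$. It is nonrandom, and $\|h\|^2\le CML$.

The vectors $v-P$ and $(h(u_i))$ have $\|\cdot\|_k$-norms $O_p(1)$ and differ in $o_p(k)$ coordinates. Since $Q_\Lambda w$ is uniformly $O_p(1)$, one may replace the other in the product. For each fixed $t$, Chebyshev's inequality gives $k^{-1}\sum_{u_i\le t}h(u_i)-\int_0^th\to_p0$. Approximating the continuous function $QW$ by step functions, we obtain
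$$(v-P,Q_\Lambda w)_k=(h,QW)+o_p(1).$$

By (A4), moving the break points of $R$ to the integers changes its product with $QW$, and its jumps, by $o_p(1)$. The jumps of order less than $p$ at $s_{a+j}$ are those of $-P$, because $S$ has none. They are nonrandom functions of $s_{a+j}$ alone, and hence of $W(j)$ under the coupling. Their squared norm is at most $CML+o_p(1)$.

Parts (a) and (c) of Lemma A.3 now bound the upper limit of the remaining probability by $CM/(\gamma^2\sqrt L)$. ∎

The last lemma shows that, above $n^{1/4}$ knots, small residuals force flatness.

**Lemma A.5** Let $p\ge2$, $M\ge1$ and $\varphi_0>0$. There is $K$, not depending on $F$, such that for $k\ge K$,
$$P(|e|^2\le Mnk,\ \bar\varphi_N>\varphi_0)\le K\exp\{-N/(Kk^{1/3})\}.$$

*Proof* We may assume that $k$ and $N/k^{1/3}$ are large, and we work on the event $|e|^2\le Mnk$. Fix $\gamma,\eta\in(0,1/4)$. Call a knot *close* if $|e_i|\le M'k^{2/3}$ on both adjacent intervals. By Lemma A.1(a), all but $\gamma N$ knots are close, for a suitable $M'=M'(M,\gamma)$.

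At a knot $s$, the two pieces of $N\hat F_N$ differ by $J(x-s)^p$ for some number $J$. Let $h_-$ and $h_+$ be the lengths of the adjacent intervals, and let $h=\min(h_-,h_+)$. Call a close knot *smooth* if $|J|h^p\le\eta$.

*Step 1: most knots are smooth.* Use disjoint consecutive segments of $L'=\lceil\kappa k^{1/3}\rceil$ blocks, and condition on their end knots. Define $G$ as before, with $L'$ in place of $L$. Let $s=X_{(i^*)}$ be the $j$th interior knot of a segment. With probability tending to one, uniformly in $j$,
$$|G(X_{(i)})-G(s)-(i-i^*)/k|\le k^{-1/3}\tag{A5}$$
on the two adjacent intervals, since the maximal deviation is $O_p(k^{-1/2})$.

Put $\tau=(M'+4)k^{-1/3}$. Let $E_j$ be the event that (A5) holds and there are polynomials $P_-,P_+$ of degree at most $p$, within $\tau$ of $G$ on the left and right intervals respectively, with $P_+-P_-=J(x-s)^p$ and $|J|h^p>\eta$. This event depends only on the segment. If (A5) holds and the knot is close but not smooth, then $E_j$ occurs. To see this, shift $N\hat F_N$ by a constant and use monotonicity between observations.

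Take two outcomes in $E_j$, and mark the second by tildes. We claim that, for large $A=A(\eta)$, it is impossible to have
$$A\tau\le G(\tilde s)-G(s)\le1/4.$$
Suppose otherwise. Both $P_-$ and $\tilde P_-$ rise by at least $1/2$ on the overlap of the two left intervals. By Markov's polynomial inequality, the overlap has length at least $c\max(h_-,\tilde h_-)$. On it, $|P_--\tilde P_-|\le2\tau$. The same statements hold on the right. Evaluating derivatives of order $p-1$ at $\tilde s$, where that of $\tilde P_+-\tilde P_-$ vanishes, gives
$$p!\,|J|(\tilde s-s)\le C\tau h^{1-p}.$$
But $P_+$ rises by at least $A\tau/2$ on $[s,\tilde s]$, so $\tilde s-s\ge cA\tau h$. Hence $|J|h^p\le C/A$, a contradiction.

The possible values of $G(s)$ on $E_j$ thus meet each interval of length $1/4$ in a set of diameter at most $A\tau$. The scaled beta density of $G(s)$ is unimodal and bounded by $C\{k/\min(j,L'-j)\}^{1/2}$. The average of $P(E_j)$ over $j$ is therefore at most
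$$CA\tau\{1+(k/L')^{1/2}\}\le CA(M'+4)(k^{-1/3}+\kappa^{-1/2}).$$
This is below $\gamma/2$ for large $\kappa$ and $k$. Apply Hoeffding's inequality to the fractions of knots, in the conditionally independent segments, at which $E_j$ occurs or (A5) fails. Outside an event of the stated probability, at most $C\gamma N$ knots are not smooth.

*Step 2: smooth knots give flatness.* At a smooth knot, the polynomial piece on the longer interval rises by at least $1/2$ when extended over the shorter one. The ratio of the two lengths is therefore at most $C$.

Consider a run of $\ell$ blocks whose interior knots are all smooth, and rescale it to $[0,1]$. There $N\hat F_N$ differs from a single polynomial $P$ by at most $C(\ell)\eta$. For small $\eta$ and large $k$, we have $|P(X_{(i)})-i/k|\le1/\ell$ and $|P''|\le C\ell$. If the two intervals at knot $j$ have total length $d_j$, comparison of $P$ with its chord gives
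$$\varphi_j\le\min(1,C\ell d_j^2)+C/\ell\le C\sqrt\ell\,d_j+C/\ell.$$
Since $\sum_jd_j\le2$, these $\varphi_j$ sum to at most $C\sqrt\ell$. Dividing all blocks into runs, we get $\bar\varphi_N\le C(\ell^{-1/2}+\gamma\ell+\ell/N)$. Choose $\ell$ large, and then $\gamma$ and $\eta$ small. ∎

## Appendix 2. Proof of Theorem 3.1

By enlarging $K$, we may assume that $N$ and $k$ exceed any constant depending on $p$ and $\varepsilon$. By (A1), it suffices to prove, for small $\varepsilon$ and outside events of the stated probabilities, that
$$|\langle e,\xi\rangle-c_pnk|\le C\varepsilon\max(nk,|e|^2),\qquad|e|^2\ge(c_p-C\varepsilon)nk.\tag{A6}$$

We have $\langle e,\xi\rangle=\langle e,\zeta\rangle$. By Lemmas A.1(b) and A.2, we may assume that $\sum_j\omega_j^2\le Cn$ and $|\zeta|^2\le Cnk$. For some $\gamma=\gamma(p,\varepsilon)\le\varepsilon$, we may also assume that
$$|\zeta|_{\mathcal J}^2\le\varepsilon^4nk\quad\text{for every union }\mathcal J\text{ of at most }6\gamma N\text{ blocks}.\tag{A7}$$
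If $|e|^2>\varepsilon^{-2}nk$, then (A6) follows from the Cauchy–Schwarz inequality. Assume from now on that $|e|^2\le\varepsilon^{-2}nk$.

Put $M=3/(\gamma\varepsilon^2)$. Take $L\ge\max(\varepsilon^{-4},4p+4)$ and $\eta$ from Lemma A.4. We may decrease $\eta$ below. Each residue of $a$ modulo $L$ gives a family of disjoint segments covering all but $2L+2$ blocks. Call the first and last $p+1$ blocks of a segment its *margin*. By averaging, we can choose a family with
$$|e|^2_{\rm margins}\le(2p+2)|e|^2/L\le C\varepsilon^2nk.\tag{A8}$$

For a segment, put $\lambda=n\{F(s_{a+L})-F(s_a)\}/m$. Call the segment *good* if it satisfies the following four conditions.

1. The sum of $e_i^2$ over it and its two neighbouring blocks is at most $MLk^2$.
2. It is $\eta$-flat.
3. $|\lambda-1|\le\varepsilon/M$.
4. It satisfies (A3).

Condition 1 fails for at most $\gamma N/L$ segments. So does condition 3 for large $k$, because $m|\lambda-1|$ is at most the sum of the $\omega_j$ over the segment.

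For $p=1$, condition 1 implies condition 2. Indeed, $n\hat F_N$ is affine on each knot interval, and by Lemma A.1(a) it is within $o(k)$ of $r$. For $p\ge2$, condition 2 holds if all the $\varphi_j$ inside the segment are below some $\eta_1(\eta,L)$. It therefore fails for at most $\gamma N/L$ segments if $\bar\varphi_N\le\gamma\eta_1/L$. In (iii) this follows from the hypothesis, and in (ii) from Lemma A.5.

Condition 1 gives $|Q_\Lambda r|^2=|Q_\Lambda e|^2\le MLk^2$. The events in Lemma A.4 are independent given the end knots of a family. By Hoeffding's inequality, in each of the $L$ families at most $2\gamma N/L$ segments satisfy conditions 1 and 2 but not 4, except with probability $Le^{-2\gamma^2N/L}$. The good segments thus cover all but $6\gamma N$ blocks. By (A7), the other blocks contribute at most $\varepsilon nk$ to $|\langle e,\zeta\rangle|$.

Consider a good segment, with the B-spline basis obtained by repeating its end knots. By flatness and B-spline stability, the eigenvalues of its Gram matrix are at least $ck$. The spline $(n\hat F_N-i_a)/k-y$ has squared $\|\cdot\|_k$-norm at most $CL(\eta^2+M/k)$, so its coefficients are as small as we wish. The coefficients of $y$ are knot averages. Their increments are close to 1 among the original B-splines supported in the segment.

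The constraints between these B-splines are therefore inactive. Since $B_l=I_l-I_{l+1}$, the residual $e$ is orthogonal to every local basis function except some supported in the margin. It follows that $|e-Q_\Lambda e|_\Lambda\le C|e|_{\text{margin of }\Lambda}$. Using (A8), $Q_\Lambda e=Q_\Lambda r$ and $Q_\Lambda\zeta=Q_\Lambda\xi$, we obtain
$$\langle e,\xi\rangle=\sum_{\Lambda\text{ good}}\langle Q_\Lambda r,\xi\rangle_\Lambda+O(\varepsilon nk).$$

On a segment, $\xi=\text{const}+\lambda z+(1-\lambda)r$. Conditions 1, 3 and 4 give
$$\langle Q_\Lambda r,\xi\rangle_\Lambda=\lambda\langle Q_\Lambda r,z\rangle+(1-\lambda)|Q_\Lambda r|^2=\{c_p+O(\varepsilon)\}Lk^2.$$
Moreover,
$$|e|_\Lambda^2\ge|Q_\Lambda r|^2\ge\frac{\langle Q_\Lambda r,z\rangle^2}{|Q_\Lambda z|^2}\ge(c_p-3\gamma)Lk^2.$$
Summing over the good segments proves (A6). ∎

## Appendix 3. Proof of Theorem 3.2

Use the distribution (3). Its quantile function has slope at least $1/\rho$, so it is absolutely continuous, and $F(X_i)=U_i$. Since $\sqrt n\,d\to\infty$, the event that $|U_{(i_j)}-j/N|\le d$ for all $0\le j\le N$ has probability tending to one. Fix $n$ and an outcome in this event, and let $\rho\to\infty$.

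We have $s_j/\rho^j\to1$. A single simplex weight has distribution function $1-(1-t)^p$. The representation of $I_l$ in Appendix 1 therefore gives
$$I_{j+1}(X_i)\to\min\{1,(Y_i-j+1)_+\},\qquad1\le j\le N.$$
For $l>N$, $I_l$ tends to zero at the $n'=(N-1)k$ smallest observations.

The spline $N^{-1}\sum_{j=1}^NI_{j+1}$ belongs to $\mathcal C_N$. Hence $\limsup_\rho b_N\le n^{-1}\sum_i(Y_i/N-U_i)^2$. This bound has mean at most $4Nd^3=o\{1/(nN)\}$.

Let $e'$ be the residual vector, on the rank scale, of the linear CPS fit with $N-1$ intervals to the $n'$ smallest values of $Y_i+U_i/\rho$. Its basis functions $I_l$ have the same limits as above. The coefficients of $\hat F_N=\beta_1+\sum a_lI_l$ stay bounded, because $\beta_1$ and $\beta_1+\sum a_l$ are fitted values and $a_l\ge0$. Using their subsequential limits in the linear problem gives $\liminf_\rho(|e|^2-|e'|^2)\ge0$.

Given $U_{(n'+1)}$, the smaller sample is independent and identically distributed with a continuous law. Theorem 3.1(i) gives $|e'|^2\ge\{c_1-o_p(1)\}n'k$, uniformly in $\rho$. We may thus choose $\rho=\rho_n$ so large that
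$$nN\,\mathrm{MSR}_N\ge c_1-o_p(1),\qquad nNb_N\to_p0.$$
By (1) and (A2), $(\hat D_N-D_N)/\mathrm{MSR}_N\ge2-2c_p/c_1-o_p(1)$. ∎

## Appendix 4. Proof of Theorem 3.3

For each fixed $\varepsilon$, Theorem 3.1 and a union bound give
$$P\{\mathcal E_N(\varepsilon)\text{ holds for all }N\in\mathcal N_n\}\ge1-K(p,\varepsilon)/n.\tag{A9}$$
Take $\varepsilon=\delta/(2c_p)$, work on this event, and put $T_N=\hat D_N+\delta/(nN)$.

If $T_N<0$, then $\mathrm{MSR}_N<2c_p/(nN)$, so $D_N\le T_N\le D_N+2\delta/(nN)$. If $T_N\ge0$, then
$$nND_N\ge(1-\varepsilon)(2c_p-\delta)-2c_p\ge-2\delta.$$
In both cases $\min(0,T_N)\le D_N+2\delta/(nN)$. The first case also shows that $\mathrm{ASE}(F^*_\delta)-\mathrm{ASE}(F_n)\le\min(0,\min_NT_N)$. Together these prove the theorem. ∎

## Appendix 5. Proof of Theorem 3.4

Here constants may depend on $F$, and statements hold with probability tending to one. We use (A9) with arbitrarily small $\varepsilon\le1/10$, and put $N_0=n^{1/(2p+1)}$.

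We have $\|F_n-F\|_\infty=O_p(n^{-1/2})$. Hence, simultaneously for $\log^2n\le N\le n^{2/5}$, observations whose ranks differ by between $k/(2p+4)$ and $2k$ are at a distance of exact order $1/N$.

For such knots there is a spline $g$ with $\|g-F\|_\infty\le CN^{-p-1}$ and $\|g'-F'\|_\infty\le CN^{-p}$ on $[s_0,s_N]$ (de Boor 2001, Chapter XII). By local stability, each B-spline coefficient of $g'$ is within $O(1/N)$ of a value of $F'$, and so is positive. Thus $g\in\mathcal C_N$ and $b_N\le CN^{-2p-2}$.

Let $N_1=\lceil AN_0\rceil$ with $A$ large, and let $N_2=\lfloor n^{2/5}\rfloor$. Both belong to $\mathcal N_n$, because $\bar\varphi_{N_1}=O_p(1/N_1+N_1/\sqrt n)$. Both satisfy $b_N\le c_p/(10nN)$. Combining (A2) with $\mathcal E_N(\varepsilon)$ gives
$$\mathrm{MSR}_N\le\frac{3c_p}{2nN},\qquad N=N_1,N_2.\tag{A10}$$
In particular, $D_{N_1}$ and $\hat D_{N_1}$ are at most $-c/(nN_0)$.

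Next consider $N\le aN_0$. At least $cN$ blocks lie in an interval on which $|F^{(p+1)}|\ge c$. Each contains $ck$ disjoint sets of $p+2$ observations at mutual distances at least $c/N$. A divided difference shows that any polynomial of degree at most $p$ differs from $F$ by at least $cN^{-p-1}$ at some point of each set. By Lemma A.2, $F_n-F$ is within $C(nN)^{-1/2}$, in $\|\cdot\|_n$, of a function that is constant on blocks. Therefore
$$\mathrm{MSR}_N^{1/2}\ge cN^{-p-1}-C(nN)^{-1/2}.$$
For small $a$, this makes $D_N$ and $\hat D_N$ positive for every candidate $N\le aN_0$.

The minimisers of $D_N$ and $\hat D_N$ thus exceed $aN_0$. Their minima are negative, so both have $\mathrm{MSR}_N\le3c_p/(nN)$. It follows that $D_{\min}\ge-C/(nN_0)$ and $0\le D_{\hat N}-D_{\min}\le C\varepsilon/(nN_0)$. This proves the first two assertions.

Finally, comparing the AIC values at $N_{\rm AIC}$ and $N_2$ and using (A10) gives $\mathrm{MSR}_{N_{\rm AIC}}\le Cn^{-7/5}$. For small $\varepsilon$, the two inequalities defining $\mathcal E_N(\varepsilon)$ imply $|D_N|\le C\,\mathrm{MSR}_N$. Since $7/5>(2p+2)/(2p+1)$, we conclude that $D_{N_{\rm AIC}}/D_{\min}\to_p0$. ∎
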